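\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1, #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Linear Convergence for\\ Robust Policy Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
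\maketitle

\begin{abstract}
We revisit the robust policy mirror descent (RPMD) method of Li, Lan and Zhao for discounted Markov decision processes with $(\mathbf{s},\mathbf{a})$-rectangular uncertainty. Their main theorem gives linear convergence under geometrically growing stepsizes. We give a short, self-contained proof of this theorem with the same hypotheses and constants. No performance difference lemma is needed: monotonicity of the robust Bellman operator yields two statewise inequalities, and the theorem follows from one weighted sum of them. A second choice of weights gives a bound for arbitrary stepsizes that contains no mismatch coefficient. In particular, doubling the stepsize at each iteration achieves the rate $(1+\gamma)/2$ at every state. Both bounds extend to the stochastic version of the method.
\end{abstract}

\section{Introduction}

A robust Markov decision process (MDP) is specified by finite state and action spaces $\cS$ and $\cA$, a cost $c:\cS\times\cA\to\RR$, a discount factor $\gamma\in(0,1)$, and a family of transition kernels $\{\PP_u: u\in\cU\}$. We work with families of the following form.

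\begin{definition}[$(\mathbf{s},\mathbf{a})$-Rectangularity]\label{def_rect}
Each kernel is a perturbation $\PP_u=\PP_{\mathrm N}+u$ of a nominal kernel, and $\cU=\prod_{s,a}\cU_{s,a}$, where the component $u(\cdot|s,a)$ ranges over a nonempty compact set $\cU_{s,a}$.
\end{definition}

Let $\Delta_\cA$ be the probability simplex over $\cA$, and $\Pi$ the set of stationary randomized policies. Functions on $\cS$ are column vectors and distributions are row vectors. Inequalities and maxima of vectors are entrywise. For $v\in\RR^{\cS}$, $Q\in\RR^{\cS\times\cA}$ and $\pi\in\Pi$, write
\[
(\PP_u v)(s,a)=\sum_{s'}\PP_u(s'|s,a)v(s'),\qquad
\inner{Q}{\pi}(s)=\sum_a Q(s,a)\pi(a|s),
\]
and let $\PP^\pi_u$ be the stochastic matrix given by $\PP^\pi_u v=\inner{\PP_u v}{\pi}$. The standard and robust value functions are
\[
V^\pi_u=\sum_{t\ge0}(\gamma\PP^\pi_u)^t\inner{c}{\pi},\qquad
Q^\pi_u=c+\gamma\PP_uV^\pi_u,\qquad
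V^\pi_r=\max_{u\in\cU}V^\pi_u,\qquad
Q^\pi_r=\max_{u\in\cU}Q^\pi_u .
\]
Given a distribution $\rho$ on $\cS$, the objective to be minimized is $f_\rho(\pi)=\rho V^\pi_r$. We fix a policy $\pi^*$ that minimizes $V^\pi_r$ at every state; its existence is classical \cite{iyengar,nilim}. The discounted visitation distribution $d^{\pi,u}_\rho=(1-\gamma)\rho\sum_{t\ge0}(\gamma\PP^\pi_u)^t$ satisfies
\begin{align}\label{eq_flow}
d^{\pi,u}_\rho(I-\gamma\PP^\pi_u)=(1-\gamma)\rho .
\end{align}

Li, Lan and Zhao \cite{llz} introduced robust policy mirror descent (RPMD) for this problem, and proved that it reaches accuracy $\epsilon$ after $\cO(\log(1/\epsilon))$ iterations. Our purpose is to simplify the proof of that theorem, which appears as Theorem \ref{thm_main} below.

\vspace{0.1in}
\noindent{\bf Related Literature.}
For a single kernel, Lan \cite{lan} and Xiao \cite{xiao} established linear rates for policy mirror descent through the performance difference lemma \cite{kakade}. That identity fails for robust values, and \cite{llz} replaces it with two inequalities, each proved by expanding values along trajectories. One uses the worst-case kernel of the next iterate, and the other uses that of the current iterate. Both rest on robust Bellman equations, derived there from a linear programming formulation. The method has since been adapted to average costs \cite{sun}, but we know of no shorter proof of the discounted theorem.

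A separate line of work analyzes non-robust mirror descent through Bellman operators \cite{geist,johnson,liu,jia,nanda}, and we take this viewpoint from it. Johnson, Pike-Burke and Rebeschini \cite{johnson} avoid the performance difference lemma, using stepsizes that adapt to the iterates. Closest to our argument is the work of Jia and Lan \cite{jia} on value mirror descent, whose inequality (3.7) and Lemma 3 are the single-kernel analogues of our Lemma \ref{lem_step}. They go on to sum over iterations and invert one fixed matrix, a step that is unavailable when the kernel changes with the iterate. Linear rates free of mismatch coefficients are known for a single kernel, by Ju and Lan \cite{ju} for stepsizes that increase at fixed intervals, and by Nanda and Chen \cite{nanda} for natural policy gradient and dual averaging. Our Theorem \ref{thm_any} is a counterpart of the latter result for robust MDPs and general mirror descent steps, and shares its idea of averaging over past iterations.

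\vspace{0.1in}
This note makes three contributions.
First, we prove the theorem of \cite{llz} without either of its performance difference inequalities, and without trajectory expansions or linear programs. Visitation distributions of the iterates never appear. Those of $\pi^*$, which define the constants in the theorem, serve only as weights in the last step. We keep from \cite{llz} the idea of pairing $\pi^*$ with the worst-case kernel of the current iterate, and our potential function is of the type used in \cite{lan,xiao}.

Second, replacing these weights by scalars gives a still shorter route to the $\cO(\log(1/\epsilon))$ complexity, with stepsizes that require no knowledge of the instance.

Finally, we recover the stochastic linear convergence theorem of \cite{llz}, with half its noise term. The temporal difference method that \cite{llz} uses to produce the stochastic estimates is not revisited here.

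Section \ref{sec_struct} collects the facts we need about the robust Bellman operator. Section \ref{sec_rpmd} treats RPMD, and the proof of the main theorem is complete at the end of Section \ref{sec_inc}. Section \ref{sec_stoch} treats the stochastic method, and Section \ref{sec_concl} concludes.

\section{Structural Properties of the Robust Bellman Operator}\label{sec_struct}

For $\pi\in\Pi$ and $u\in\cU$, define operators on $\RR^\cS$ by
\[
\cT^\pi_u v=\inner{c+\gamma\PP_u v}{\pi},\qquad \cT^\pi v=\max_{u\in\cU}\cT^\pi_u v .
\]
Each such operator $\cT$ is monotone and satisfies $\cT(v+\lambda\one)=\cT v+\gamma\lambda\one$ for $\lambda\in\RR$. It is therefore a $\gamma$-contraction in $\norm{\cdot}_\infty$, with a unique fixed point $\mathrm{fix}(\cT)$. In particular, $\mathrm{fix}(\cT^\pi_u)=V^\pi_u$. If $\cT v\le v$, the iterates of $v$ decrease to the fixed point, so that
\begin{align}\label{eq_compare}
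\cT v\le v\quad\Longrightarrow\quad \mathrm{fix}(\cT)\le\cT v\le v .
\end{align}
The next fact is standard \cite{iyengar,nilim,wiesemann}. We prove it to keep the argument self-contained.

\begin{proposition}\label{prop_bellman}
For every $\pi\in\Pi$ we have $V^\pi_r=\mathrm{fix}(\cT^\pi)$, and some $u_\pi\in\cU$ satisfies
\begin{align}\label{eq_bellman}
\inner{Q^\pi_r}{\pi'}=\cT^{\pi'}V^\pi_r=\cT^{\pi'}_{u_\pi}V^\pi_r,\qquad\forall\pi'\in\Pi .
\end{align}
\end{proposition}

\begin{proof}
Let $v=\mathrm{fix}(\cT^\pi)$. By Definition \ref{def_rect}, a single $u_\pi$ maximizes all entries of $\PP_u v$. Hence $\cT^{\pi'}v=\cT^{\pi'}_{u_\pi}v$ for all $\pi'$, and the case $\pi'=\pi$ gives $v=V^\pi_{u_\pi}$. For any $u$ we have $\cT^\pi_u v\le v$, so $V^\pi_u\le v$ by \eqref{eq_compare}, and then $Q^\pi_u\le c+\gamma\PP_{u_\pi}v$. Both bounds are attained at $u=u_\pi$. Thus $V^\pi_r=v$ and $Q^\pi_r=c+\gamma\PP_{u_\pi}v$, which gives \eqref{eq_bellman}.
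\end{proof}

\section{Robust Policy Mirror Descent}\label{sec_rpmd}

Let $w$ be a convex distance-generating function, with Bregman divergence
\[
D^{\pi}_{\pi'}(s)=w(\pi(\cdot|s))-w(\pi'(\cdot|s))-\inner{\partial w(\pi'(\cdot|s))}{\pi(\cdot|s)-\pi'(\cdot|s)}\ \ge 0 .
\]
From an initial policy $\pi_0$ and stepsizes $\eta_k>0$, RPMD computes
\begin{align}\label{eq_update}
\pi_{k+1}(\cdot|s)\in\operatorname*{argmin}_{p\in\Delta_\cA}\ \eta_k\inner{Q^{\pi_k}_r(s,\cdot)}{p}+D^p_{\pi_k}(s),\qquad\forall s\in\cS .
\end{align}
With $g_k(s,\cdot)=\partial w(\pi_k(\cdot|s))$, the optimality condition of this update is
\begin{align}\label{eq_opt}
\inner{\eta_kQ^{\pi_k}_r+g_{k+1}-g_k}{\pi-\pi_{k+1}}\ge0,\qquad\forall\pi\in\Pi .
\end{align}
If $w$ is not differentiable, $g_{k+1}$ is understood to be a subgradient for which \eqref{eq_opt} holds, as is implicit in \cite{llz}. We set $D_w=\max_{\pi\in\Pi}\norm{D^\pi_{\pi_0}}_\infty$ and abbreviate
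\[
V_k=V^{\pi_k}_r,\qquad G_k=V_k-V^{\pi^*}_r\ge0,\qquad D_k=D^{\pi^*}_{\pi_k},\qquad u_k=u_{\pi_k},\qquad P_k=\PP^{\pi^*}_{u_k}.
\]
Everything we use about one iteration is contained in the following lemma.

\begin{lemma}\label{lem_step}
For every $k\ge0$,
\begin{align}
G_{k+1}&\le G_k,\label{eq_A}\\
G_{k+1}+D_{k+1}/\eta_k&\le\gamma P_kG_k+D_k/\eta_k.\label{eq_B}
\end{align}
\end{lemma}

\begin{proof}
Expanding the divergences gives the three-point identity \cite{chen}
\[
\inner{g_{k+1}-g_k}{\pi-\pi_{k+1}}=D^\pi_{\pi_k}-D^\pi_{\pi_{k+1}}-D^{\pi_{k+1}}_{\pi_k}.
\]
Inserting it into \eqref{eq_opt}, dropping its last term, and using \eqref{eq_bellman}, we get
\begin{align}\label{eq_prox}
\cT^{\pi_{k+1}}V_k+D^\pi_{\pi_{k+1}}/\eta_k\le\cT^\pi_{u_k}V_k+D^\pi_{\pi_k}/\eta_k,\qquad\forall\pi\in\Pi .
\end{align}
For $\pi=\pi_k$ the right-hand side equals $V_k$. Hence \eqref{eq_compare} gives $V_{k+1}\le\cT^{\pi_{k+1}}V_k\le V_k$, which proves \eqref{eq_A}. For $\pi=\pi^*$ we now obtain \eqref{eq_B}, because $V_{k+1}\le\cT^{\pi_{k+1}}V_k$ and
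\[
\cT^{\pi^*}_{u_k}V_k=\cT^{\pi^*}_{u_k}V^{\pi^*}_r+\gamma P_kG_k\le V^{\pi^*}_r+\gamma P_kG_k.\qedhere
\]
\end{proof}

\subsection{Convergence with Increasing Stepsizes}\label{sec_inc}

The main theorem is stated in terms of the mismatch coefficients
\[
M=\sup_{u\in\cU}\norm{d^{\pi^*,u}_\rho/\rho}_\infty,\qquad
M'=\sup_{u,u'\in\cU}\norm{d^{\pi^*,u}_\rho/d^{\pi^*,u'}_\rho}_\infty .
\]
Both are at least $1$. We take them to be finite, which is automatic when $\rho$ has full support.

\begin{theorem}[{Li, Lan and Zhao \cite[Section 3.1]{llz}}]\label{thm_main}
Let $\theta=1-\frac{1-\gamma}{M}$. If $\eta_{k+1}\ge\eta_kM'/\theta$ for all $k\ge0$, then for all $k\ge 0$,
\begin{align}\label{eq_main}
f_\rho(\pi_k)-f_\rho(\pi^*)\le\theta^k\big(f_\rho(\pi_0)-f_\rho(\pi^*)\big)+\theta^{k-1}\frac{D_w}{M\eta_0}.
\end{align}
\end{theorem}

\begin{proof}
Put $d_k=d^{\pi^*,u_k}_\rho$ and $\Phi_k=M\rho G_k+d_kD_k/(\theta\eta_k)$. Then
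\begin{align*}
\Phi_{k+1}
&\overset{(a)}{\le}(M\rho-d_k)G_{k+1}+d_k\big(G_{k+1}+D_{k+1}/\eta_k\big)\\
&\overset{(b)}{\le}(M\rho-d_k)G_k+d_k\big(\gamma P_kG_k+D_k/\eta_k\big)\\
&\overset{(c)}{=}(M-1+\gamma)\rho G_k+d_kD_k/\eta_k=\theta\Phi_k .
\end{align*}
Here $(a)$ uses $d_{k+1}\le M'd_k$ and the stepsize rule; $(b)$ is Lemma \ref{lem_step} with the nonnegative weights $M\rho-d_k$ and $d_k$; and $(c)$ is \eqref{eq_flow}. Thus $M\rho G_k\le\theta^k\Phi_0$. Since $\rho G_k=f_\rho(\pi_k)-f_\rho(\pi^*)$ and $d_0D_0\le D_w$, this gives \eqref{eq_main}.
\end{proof}

\subsection{Convergence with Arbitrary Stepsizes}

Lemma \ref{lem_step} does not involve $\rho$, $M$ or $M'$. Adding its two inequalities with scalar weights keeps these quantities out of the conclusion as well.

\begin{theorem}\label{thm_any}
Let the stepsizes be any positive numbers, and set $H_k=\eta_0+\dots+\eta_{k-1}$. Then for all $k\ge1$,
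\[
\norm{G_k}_\infty\le\Big(\gamma\norm{G_0}_\infty+\frac{D_w}{\eta_0}\Big)\prod_{t=1}^{k-1}\Big(1-(1-\gamma)\frac{\eta_t}{H_{t+1}}\Big).
\]
\end{theorem}

\begin{proof}
Let $b_k=\norm{G_k+D_k/H_k}_\infty\ge\norm{G_k}_\infty$. By \eqref{eq_B}, $b_1\le\gamma\norm{G_0}_\infty+D_w/\eta_0$. For $k\ge1$, adding $H_k$ times \eqref{eq_A} to $\eta_k$ times \eqref{eq_B} gives
\[
H_{k+1}G_{k+1}+D_{k+1}\le H_kG_k+D_k+\gamma\eta_kP_kG_k\le(H_k+\gamma\eta_k)\,b_k\one .
\]
Dividing by $H_{k+1}$ yields $b_{k+1}\le\big(1-(1-\gamma)\eta_k/H_{k+1}\big)b_k$.
\end{proof}

For $\eta_k=2^k\eta_0$, every factor in the product is at most $(1+\gamma)/2$. RPMD is then $\epsilon$-optimal at all states as soon as
\[
k\ge1+\frac{2}{1-\gamma}\log\frac{\norm{G_0}_\infty+D_w/\eta_0}{\epsilon}.
\]
This rate is better than $\theta$ whenever $M>2$. On the other hand, Theorem \ref{thm_main} gives the better rate for slowly growing stepsizes when $M'$ is close to $1$, so neither theorem contains the other.

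For a constant stepsize, the product is at most $\exp(-(1-\gamma)\sum_{j=2}^k1/j)\le(2/(k+1))^{1-\gamma}$. When $\gamma>1/2$ this decays more slowly than the constant-stepsize bounds of \cite{llz}. However, it requires neither the Euclidean divergence nor relative strong convexity of the uncertainty set.

\section{Stochastic Robust Policy Mirror Descent}\label{sec_stoch}

The stochastic method (SRPMD) of \cite{llz} performs \eqref{eq_update} with a random estimate $\widehat Q_k$ in place of $Q^{\pi_k}_r$. The error $\delta_k=\norm{\widehat Q_k-Q^{\pi_k}_r}_\infty$ is assumed to satisfy $\EE\delta_k\le e_k$. Its only effect on Lemma \ref{lem_step} is a constant shift.

\begin{lemma}\label{lem_noise}
The iterates of SRPMD satisfy \eqref{eq_A} and \eqref{eq_B} with $\lambda_k\one$ added to each right-hand side, where $\lambda_k=2\delta_k/(1-\gamma)$.
\end{lemma}

\begin{proof}
Since $\norm{\inner{\widehat Q_k-Q^{\pi_k}_r}{\pi-\pi_{k+1}}}_\infty\le2\delta_k$, inequality \eqref{eq_prox} holds with $(1-\gamma)\lambda_k\one$ added on the right. Taking $\pi=\pi_k$ gives
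\[
\cT^{\pi_{k+1}}(V_k+\lambda_k\one)=\cT^{\pi_{k+1}}V_k+\gamma\lambda_k\one\le V_k+\lambda_k\one .
\]
By \eqref{eq_compare}, $V_{k+1}\le\cT^{\pi_{k+1}}V_k+\gamma\lambda_k\one\le V_k+\lambda_k\one$, which is the shifted \eqref{eq_A}. Taking $\pi=\pi^*$ as before gives \eqref{eq_B} with the shift $\gamma\lambda_k+(1-\gamma)\lambda_k=\lambda_k$.
\end{proof}

\begin{theorem}\label{thm_stoch}
Under the stepsize rule of Theorem \ref{thm_main}, SRPMD satisfies
\begin{align}\label{eq_stoch}
\EE\big[f_\rho(\pi_k)-f_\rho(\pi^*)\big]\le\theta^k\big(f_\rho(\pi_0)-f_\rho(\pi^*)\big)+\theta^{k-1}\frac{D_w}{M\eta_0}+\frac{2}{1-\gamma}\sum_{t=0}^{k-1}\theta^{k-1-t}e_t .
\end{align}
If instead $\eta_k=2^k\eta_0$ and $e_k\le e$ for all $k$, then for $k\ge1$,
\begin{align}\label{eq_stoch_free}
\EE\norm{G_k}_\infty\le\Big(\frac{1+\gamma}{2}\Big)^{k-1}\Big(\gamma\norm{G_0}_\infty+\frac{D_w}{\eta_0}\Big)+\frac{4e}{(1-\gamma)^2}.
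\end{align}
\end{theorem}

\begin{proof}
Use Lemma \ref{lem_noise} in place of Lemma \ref{lem_step}. In the proof of Theorem \ref{thm_main} the weights have total mass $M$, so $\Phi_{k+1}\le\theta\Phi_k+M\lambda_k$. In the proof of Theorem \ref{thm_any} they sum to $H_{k+1}$, so $b_{k+1}\le\frac{1+\gamma}{2}b_k+\lambda_k$ under doubling, while $b_1\le\gamma\norm{G_0}_\infty+D_w/\eta_0+\lambda_0$. Iterating these recursions and taking expectations gives the two bounds.
\end{proof}

Inequality \eqref{eq_stoch} is the linear convergence bound of \cite[Section 4]{llz}, with $2$ in place of $4$ in the last term. For $e_k\le e$, the error floor in \cite{llz} is $4Me/(1-\gamma)^2$, and \eqref{eq_stoch_free} removes the factor $M$ from it.

\section{Concluding Remarks}\label{sec_concl}

We have derived the linear convergence of RPMD from the two statewise inequalities of Lemma \ref{lem_step}. Rectangularity enters once, to select $u_\pi$ in Proposition \ref{prop_bellman}. After that, the only trace of robustness is that the stochastic matrix $P_k$ varies with $k$, and the factor $M'$ in the stepsize rule pays for the resulting change of weights.

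Two questions remain. First, we have not determined whether the exponent $1-\gamma$ for constant stepsizes can be improved uniformly over divergences and rectangular uncertainty sets. Second, Lemma \ref{lem_noise} treats the evaluation errors as adversarial. Exploiting their cancellation across iterations might improve the dependence of \eqref{eq_stoch_free} on $1-\gamma$.

\end{document}
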